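\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}

\title{\textbf{On the dimension of the singular set\\ in optimal transport and flow matching}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow that carries a simple prior to a target with disconnected or non-convex support can be forced to tear. We determine how large the tear can be. For optimal transport with quadratic cost in $\R^d$, partial regularity theory shows that the map is smooth outside a closed set of Lebesgue measure zero. We prove that this singular set has Hausdorff dimension at most $d-1$ whenever the target domain has piecewise smooth boundary. The bound is sharp, holds in every dimension, and requires no convexity. It follows from a new theorem on the Monge--Amp\`ere inequality: if $u$ is convex and $\det D^2u\ge1$, then the preimage of a smooth hypersurface under $\partial u$ has Minkowski dimension at most $d-1$. We also treat flow matching with the independent coupling. For every compactly supported target, the noise vectors whose trajectories miss the support by a given distance form a closed set of dimension at most $d-1$, and we identify the homotopy type of its complement. This yields a nearly linear bound on the mode averaging caused by uniform errors in the velocity field.
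\end{abstract}

\section{Introduction}

Flow matching \cite{lipman,albergo} builds a generative model from a coupling $(x_0,x_1)$ of a prior $p_0$ and a target $p_1$. With $x_t=(1-t)x_0+tx_1$, the training objective is minimized by
\begin{equation}\label{eq:v}
v_t(x)=\E[x_1-x_0\mid x_t=x],
\end{equation}
and integrating this field gives a map $T$ that sends $p_0$ to $p_1$. Two couplings are standard: the independent one, and the optimal transport coupling \cite{tong}. For the second, $T$ is the Brenier map, trajectories are straight, and $v_0(x)=T(x)-x$.

When prior and target differ in topology, $T$ cannot be a homeomorphism \cite{cornish}. Sha \cite{sha} proposed that the mismatch appears as jumps of the velocity across decision boundaries, that these jumps lead to mode averaging, and that they may survive the passage to optimal transport. This picture raises a basic question: \textbf{is the failure of regularity confined to a set as thin as a hypersurface?} For optimal transport, the size of this set is a long-standing question of the regularity theory. The general theorems \cite{figallikim,dpf,goldmanotto} say that it has measure zero; see the survey \cite{survey}.

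\subsection{Where a Flow Can Tear}

The location of the tear needs care. Theorem 1 of \cite{sha} asserts a jump at times $0<t<1$ for the prior $\mathcal N(0,\sigma_0^2I)$, a symmetric mixture of $\mathcal N(\pm\mu,\sigma_1^2I)$, and the independent coupling. That assertion is incorrect. The posterior log-odds of the two modes equal
\[
\frac{2t\langle x,\mu\rangle}{t^2\sigma_1^2+(1-t)^2\sigma_0^2},
\]
so the velocity is steep but analytic. True tears occur when the target vanishes between its modes, or in a hole or an indentation of its support. They are singularities of the map $T$, which is therefore the object we study.

\subsection{Jump Points vs.\ Singular Points}

Two exceptional sets must be kept apart.

\textbf{Jump points:} The Brenier map is the gradient of a convex function. The points where such a function is not differentiable always form a countably $(d-1)$-rectifiable set \cite{aac}. For a general convex function this set can be dense, so this fact gives no open set on which $T$ is continuous.

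\textbf{Singular points:} These are the points near which $T$ is not a diffeomorphism. They form a closed set containing every accumulation point of jumps. The difficulty is that ever smaller jumps might accumulate on a fractal of dimension close to $d$.

Our main result, Theorem 1, rules this out: the singular set has dimension at most $d-1$. The proof looks at the cubes in which the singular set is too crowded to resemble a hypersurface. Each such cube makes a definite contribution to an integral of $2\times2$ minors of a smoothed Hessian, and integration by parts bounds that integral. Theorem 3 gives the counterpart for the independent coupling by a different and shorter argument.

\section{Theoretical Analysis}

\subsection{Problem Setup}

Throughout, $d\ge2$, $|E|$ is Lebesgue measure, and $B_r$ is the closed ball of radius $r$ about the origin. A relatively closed subset of an open set has \emph{local Minkowski dimension at most $s$} if, for each $s'>s$, each of its compact subsets can be covered by $O(r^{-s'})$ balls of radius $r$ as $r\to0$. Its Hausdorff dimension is then at most $s$.

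A \emph{$C^m$ hypersurface} is a set $N=\{\phi=0\}$ with $\phi\in C^m(\R^d)$ and $\nabla\phi\neq0$ on $N$. A boundary is \emph{piecewise $C^m$} if it lies in a finite union of such sets. Bounded $C^m$ domains and finite unions of polytopes are examples.

For a convex function $u$, let $u^*$ be its Legendre transform and $\partial u$ its subdifferential. We write $\det D^2u\ge c$ in $U$ if $|\partial u(E)|\ge c|E|$ for all compact $E\subset U$, and similarly for upper bounds. A \emph{contact set} is the set where $u$ equals one of its supporting affine functions. We call $u$ \emph{strictly convex at $x$} if $\{x\}$ is a contact set.

We use the following published results.
\begin{itemize}
\item[(B)] (Brenier, McCann \cite{brenier,mccann}.) For probability densities $p_0,p_1$ there is a convex $u$ such that $T=\nabla u$ sends $p_0$ to $p_1$. The map is unique $p_0$-a.e., and is optimal for the quadratic cost when second moments are finite. If $p_1$ has bounded support, $u$ can be taken Lipschitz on $\R^d$.
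\item[(C)] (Caffarelli \cite{caff}; see also \cite{book}.) Suppose $0<c\le\det D^2u\le C$ in an open ball. A contact set with more than one point has no extreme point in the ball. If $u$ is strictly convex at a point of the ball, then near that point $u$ is strictly convex and has a H\"older continuous gradient. If moreover $\det D^2u$ is H\"older continuous there, so is $D^2u$.
\item[(M)] (Mooney \cite{mooney}.) If $\det D^2u\ge c>0$ in an open ball, the points of the ball where $u$ is not strictly convex have $\mathcal H^{d-1}$-measure zero.
\end{itemize}

\subsection{The Optimal Transport Case}

\noindent\textbf{Theorem 1 (Dimension of the Singular Set).}
\emph{Let $\Omega,\Lambda\subset\R^d$ be open, with $\Lambda$ bounded and $\partial\Lambda$ piecewise $C^\infty$. Let $p_0$ and $p_1$ be probability densities on $\Omega$ and $\Lambda$, each locally bounded away from $0$ and $\infty$ on its domain, with $p_1$ bounded. Let $T$ be the Brenier map. There is a relatively closed set $\Sigma\subset\Omega$ with}
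\[
\dim_{\mathcal H}\Sigma\le d-1
\]
\emph{such that $T$ is a locally H\"older homeomorphism from $\Omega\setminus\Sigma$ onto an open subset of $\Lambda$ of full measure. If the densities are $C^\infty$ on their domains, it is a $C^\infty$ diffeomorphism.}

\emph{If $\Omega=\R^d$, as for a Gaussian prior, then $\Sigma$ has local Minkowski dimension at most $d-1$. If $\partial\Lambda$ is only piecewise $C^{k+1}$ with $k\ge2$, all statements hold with $d-1+1/k$ in place of $d-1$.}

\medskip
The new ingredient is a statement about convex functions that uses only a lower bound on the determinant.

\medskip
\noindent\textbf{Theorem 2 (Preimages of Hypersurfaces).}
\emph{Let $u:\R^d\to\R$ be convex, with $\det D^2u\ge c>0$ in an open set $U$. Let $N$ be a $C^{k+1}$ hypersurface, $k\ge2$. Then}
\[
Z=\{x\in U:\partial u(x)\cap N\ne\emptyset\}
\]
\emph{has local Minkowski dimension at most $d-1+1/k$.}

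\medskip
Theorem 2 is proved in Sections \ref{sec:smooth} and \ref{sec:count}.

\begin{proof}[Proof of Theorem 1]
Let $T=\nabla u$ as in (B), and extend the densities by zero. The points with more than one subgradient form a null set, and so do the slopes that are subgradients at more than one point. Hence, for compact $E\subset\Omega$ and $E'\subset\Lambda$,
\begin{equation}\label{eq:mass}
\int_Ep_0=\int_{\partial u(E)}p_1,\qquad \int_{E'}p_1=\int_{\partial u^*(E')}p_0 .
\end{equation}
Since $p_1$ is bounded, $\det D^2u\ge c>0$ locally in $\Omega$. By Theorem 2, the relatively closed set
\[
\Sigma'=\{x\in\Omega:\partial u(x)\cap\partial\Lambda\ne\emptyset\}
\]
has local Minkowski dimension at most $d-1+1/k$. For a piecewise $C^\infty$ boundary, let $k\to\infty$.

For every $x\in\Omega$ the set $\partial u(x)$ meets $\overline\Lambda$, because $\nabla u\in\Lambda$ a.e.\ in $\Omega$. It is also connected. Thus $\partial u(x)\subset\Lambda$ when $x\notin\Sigma'$. By upper semicontinuity, $\partial u$ maps a small ball about such an $x$ into a compact subset of $\Lambda$, and \eqref{eq:mass} gives $c\le\det D^2u\le C$ in that ball.

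Let $\Sigma$ be the union of $\Sigma'$ and the set of points of $\Omega$ where $u$ is not strictly convex. By (M), it satisfies the Hausdorff dimension bound. By (C), $\Omega\setminus\Sigma$ is open, and $T$ is locally H\"older there. It is injective there by strict convexity. Invariance of domain makes $T$ a homeomorphism onto an open subset of $\Lambda$, which has full measure because $|\Sigma|=0$. For smooth densities, $\det D^2u=p_0/p_1(\nabla u)$ is positive and locally H\"older on $\Omega\setminus\Sigma$. Then (C) and Schauder theory show that $u$ is $C^\infty$ there, with invertible Hessian.

Finally let $\Omega=\R^d$. We show that $\Sigma=\Sigma'$. The function $u^*$ is finite on a dense subset of $\Lambda$, hence on $\Lambda$, so $\partial u^*$ is locally bounded there. By \eqref{eq:mass}, $c\le\det D^2u^*\le C$ locally in $\Lambda$. If $x\notin\Sigma'$, then $\partial u(x)$ is a compact contact set of $u^*$ inside $\Lambda$. By (C) it is a single point $y$, and $u^*$ is differentiable at $y$. Thus $\partial u^*(y)=\{x\}$, which means that $u$ is strictly convex at $x$.
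\end{proof}

\subsection{Smoothing the Potential}\label{sec:smooth}

We first normalize the setting of Theorem 2. The claim is local, so after translating and replacing $u$ by $u(sx)/s$ we may assume $B_3\subset U$ and study $Z$ in a cube $Q_0\subset B_{1/2}$ centered at the origin. Replace $u$ by the supremum of its supporting affine functions at points of $B_3$. This is Lipschitz and equals $u$ on $B_3$. Then add $(|x|-1)_+^2$, which vanishes on $B_1$ and has Hessian at least $I$ outside $B_2$. Adding a convex function can only increase the Monge--Amp\`ere measure \cite{book}. We may therefore assume
\begin{equation}\label{eq:global}
\det D^2u\ge c>0\ \text{ in }\R^d,\qquad u(x)=|x|^2+O(1+|x|).
\end{equation}
In particular $u^*(y)=|y|^2/4+O(1+|y|)$. Constants in $\lesssim$ and $\approx$ may depend on $d,u,\phi$ and on fixed parameters, but never on the scales $h$ and $r$ below or on the cube under consideration.

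Fix $0<h\le1$ and set
\begin{gather*}
D_x(y)=u(x)+u^*(y)-\langle x,y\rangle\ge0,\\
\partial_hu(x)=\{D_x\le h\}=\{y:u(z)\ge u(x)+\langle y,z-x\rangle-h\ \text{ for all }z\}.
\end{gather*}
Define the smoothed potential and its Hessian by
\[
w(x)=h\log\int_{\R^d}e^{(\langle x,y\rangle-u^*(y))/h}\,dy,\qquad H=D^2w .
\]
The probability density $\pi_x\propto e^{-D_x/h}$ is log-concave, with mean $\nabla w(x)$ and covariance $hH(x)\succ0$. We attach to $x$ the two ellipsoids
\[
\cE^*(x)=\sqrt h\,H(x)^{1/2}B_1,\qquad \cE(x)=\sqrt h\,H(x)^{-1/2}B_1 .
\]

\noindent\textbf{Lemma 1 (Local Geometry).}
\emph{There are $C_1\ge1$ and $0<\kappa<1/2$, depending only on $d$, such that the following hold for all $x$, with $M(x)=x+\kappa\cE(x)$.}
\begin{itemize}
\item[(i)] \emph{$\partial_hu(x)\subset\nabla w(x)+C_1\cE^*(x)$, and $\diam\cE^*(x)\lesssim\diam\partial_hu(x)$.}
\item[(ii)] \emph{$\frac12H(x)\preceq H(x')\preceq\frac32H(x)$ for $x'\in M(x)$.}
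\item[(iii)] \emph{$\det H(x)\gtrsim1$.}
\item[(iv)] \emph{For $x$ in a bounded set, $\nabla w(x)$ and $M(x)$ lie in a bounded set independent of $h$.}
\end{itemize}

\begin{proof}
Write $L=\partial_hu(x)$, a convex body, and pick $y_0\in\partial u(x)$. Since $D_x$ is convex and $D_x(y_0)=0$,
\begin{equation}\label{eq:dilate}
\{D_x\le sh\}-y_0\subset s(L-y_0)\qquad(s\ge1).
\end{equation}

(i) Sum over the shells $\{jh\le D_x<(j+1)h\}$, using \eqref{eq:dilate}. This gives $\int e^{-D_x/h}\approx|L|$ and
\[
\int|y-y_0|^2\,d\pi_x\lesssim(\diam L)^2\sum_{j\ge0}(j+1)^{d+2}e^{-j},
\]
which proves the second claim. It also shows that $\pi_x$ dominates a constant multiple of the uniform distribution on $L$. By John's theorem, the maximum modulus of an affine function on a convex body is at most a dimensional constant times its root mean square there. Hence, for all vectors $e$,
\[
\max_{y\in L}|\langle e,y-\nabla w(x)\rangle|\le C_1\big(h\,e^{\top}H(x)e\big)^{1/2},
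\]
which is the first claim.

(ii) Let $Y$ be a sample of $\pi_x$ minus its mean. One-dimensional marginals of a log-concave law have comparable $L^4$ and $L^2$ norms \cite{borell}. By Cauchy--Schwarz,
\[
|D^3w[a,a,z]|=h^{-2}\big|\E\langle a,Y\rangle^2\langle z,Y\rangle\big|\le C\,(a^\top Ha)\,(z^\top Hz/h)^{1/2}.
\]
For $z\in\kappa\cE(x)$ put $f(s)=(z^\top H(x+sz)z/h)^{1/2}$. Then $f(0)\le\kappa$ and $|f'|\le Cf^2$. For small $\kappa$ we get $f\le2\kappa$ on $[0,1]$. The derivative of $\log(a^\top H(x+sz)a)$ is then at most $2C\kappa$ in modulus, which gives (ii).

(iii) Decrease $\kappa$ so that $2C_1\kappa<1$. We claim that
\begin{equation}\label{eq:image}
\partial u(M(x))\subset L .
\end{equation}
Let $z\in\kappa\cE(x)$ and $y\in\partial u(x+z)$. Then
\[
D_x(y)=u(x)-u(x+z)+\langle y,z\rangle\le\langle y-y_0,z\rangle .
\]
If $D_x(y)=sh$ with $s>1$, then \eqref{eq:dilate} and (i) give $y-y_0\in2C_1s\,\cE^*(x)$. This yields $sh\le2C_1\kappa sh$, a contradiction. Now \eqref{eq:global}, \eqref{eq:image} and (i) give $|\cE(x)|\lesssim|\cE^*(x)|$, which is (iii).

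(iv) The sets $L\subset\partial_1u(x)$ are uniformly bounded for bounded $x$. By (i), so is $\nabla w(x)$. By \eqref{eq:image}, $M(x)\subset\partial u^*(L)$, which is uniformly bounded because $u^*$ is finite everywhere.
\end{proof}

For a positive definite matrix $H$ and a vector $a$, define
\begin{equation}\label{eq:q}
q(H,a)=(a^\top Ha)\tr H-|Ha|^2=\sum_{i=1}^d\big[(a^\top Ha)(e_i^\top He_i)-(a^\top He_i)^2\big].
\end{equation}
Each summand is a Gram determinant. So $q$ is nonnegative, and it is increasing and homogeneous of degree two in $H$. With $N=\{\phi=0\}$, put
\[
F_h=\tr H+\frac{\sqrt{q(H,\nabla\phi(\nabla w))}}{|\phi(\nabla w)|+h}.
\]

\noindent\textbf{Lemma 2 (Logarithmic Integral Bound).}
\emph{For each fixed $R$ and all $h\le1/2$, we have $\int_{B_R}F_h\,dx\lesssim\log(1/h)$.}

\begin{proof}
By the divergence theorem and Lemma 1(iv), the integral of $\tr H$ over any fixed ball is bounded. Let $P=(\tr H)I-H$. Its rows are divergence free, $0\preceq P\preceq(\tr H)I$, the matrix $HP$ is symmetric and positive semidefinite, and $a^\top HPa=q(H,a)$.

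Fix a smooth compactly supported $\chi\ge0$ with $\chi=1$ on $B_R$. For $G\in C^2(\R^d)$, integration by parts gives
\begin{equation}\label{eq:ibp}
\int\chi\tr\big(D^2G(\nabla w)HP\big)=-\int\langle\nabla G(\nabla w),P\nabla\chi\rangle\lesssim\sup|\nabla G|,
\end{equation}
where the supremum is over a fixed ball. Taking $G=|y|^2/2$ shows that $\int\chi\tr(HP)\lesssim1$.

Next take $G=g\circ\phi$, where $g''(s)=1/(|s|+h)$ and $g'(0)=0$. Then $|g'|\lesssim\log(1/h)$ on bounded sets, and
\[
D^2G=g''(\phi)\,\nabla\phi\otimes\nabla\phi+g'(\phi)\,D^2\phi .
\]
The contribution of the second term to \eqref{eq:ibp} has modulus $\lesssim\log(1/h)\int\chi\tr(HP)$. Therefore
\[
\int_{B_R}\frac{q(H,\nabla\phi(\nabla w))}{|\phi(\nabla w)|+h}\,dx\lesssim\log(1/h).
\]
On the other hand, $\nabla w$ is injective, with Jacobian $\det H\gtrsim1$. For a fixed radius $R'$ this gives
\[
\int_{B_R}\frac{dx}{|\phi(\nabla w)|+h}\lesssim\int_{B_{R'}}\frac{dy}{|\phi(y)|+h}\lesssim\log(1/h),
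\]
since $\nabla\phi\ne0$ on $N$. Add the last two estimates and use $2\sqrt q\le1+q$.
\end{proof}

\subsection{Counting Crowded Cubes}\label{sec:count}

\begin{proof}[Proof of Theorem 2]
Divide a half-open cube of side $r$ into $n^d$ equal \emph{children}. By a volume comparison, a slab of width $r/n$ meets at most $C_dn^{d-1}$ of them, where $C_d$ depends only on $d$. Fix $\alpha\in(1/k,1)$. Choose in turn $\beta>0$ and integers $J$ and $n\ge2$ such that
\begin{equation}\label{eq:param}
k\beta<\min(\alpha,\,k\alpha-1),\qquad \beta J>1,\qquad C_dk^J\le n^\alpha .
\end{equation}
Subdivide $Q_0$ repeatedly. Call a cube \emph{crowded} if more than $C_dk^Jn^{d-1}$ of its children meet $Z$. We will prove, for small $r$, that
\begin{equation}\label{eq:crowded}
\#\{\text{crowded cubes of side }r\}\lesssim r^{-(d-1+\alpha)}\log^2(1/r).
\end{equation}
This suffices. Indeed, if $m_j$ cubes of generation $j$ meet $Z$, then \eqref{eq:param} and \eqref{eq:crowded} give
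\[
m_{j+1}\le n^{d-1+\alpha}m_j+C(j+1)^2n^{j(d-1+\alpha)} .
\]
Hence $m_j\lesssim(j+1)^3n^{j(d-1+\alpha)}$, and we let $\alpha\downarrow1/k$.

\medskip
\emph{Step 1: a scale for each crowded cube.}
Let $Q$ be crowded, with small side $r$. Choose one point $x\in Z$ in each child that meets $Z$, and for each a slope $y(x)\in\partial u(x)\cap N$. These slopes lie in a fixed bounded set. Call a subset $X$ of the chosen points \emph{large} if it has more than $C_dn^{d-1}$ elements.

Let $X$ be large and put $\ell=\diam y(X)$. The convex hull of $X$ lies in no slab of width $r/n$. By John's theorem it contains a ball $x_*+B_{c_1r}$, with $c_1=c_1(d,n)>0$. We claim that
\begin{equation}\label{eq:select}
\ell\gtrsim r,\qquad y(X)\subset\partial_hu(x_*),\qquad \diam\partial_hu(x_*)\lesssim\ell,
\end{equation}
where $h$ is the integer power of $2$ in $[2\sqrt d\,\ell r,\,4\sqrt d\,\ell r)$.

These assertions are unchanged if we subtract an affine function from $u$ and its slope from each $y(x)$. To verify them we may thus assume $u\ge0$, $u(x_1)=0$ and $y(x_1)=0$ for some $x_1\in X$. For $x\in X$ we have $|y(x)|\le\ell$ and $u(x)\le\langle y(x),x-x_1\rangle\le\sqrt d\,\ell r$. So
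\[
0\le u\le\sqrt d\,\ell r\quad\text{on }x_*+B_{c_1r}.
\]
It follows that $\partial u(x_*+B_{c_1r/2})\subset B_{C\ell}$, and \eqref{eq:global} forces $\ell\gtrsim r$. Next, for $x\in X$ and any $z$,
\[
u(z)\ge\langle y(x),z-x\rangle\ge u(x_*)+\langle y(x),z-x_*\rangle-2\sqrt d\,\ell r ,
\]
so $y(x)\in\partial_hu(x_*)$. Finally, if $y\in\partial_hu(x_*)$, testing its defining inequality on $x_*+B_{c_1r}$ gives $c_1r|y|\le h+\sqrt d\,\ell r$. This proves \eqref{eq:select}.

We can choose a large $X$ with the further property that
\begin{equation}\label{eq:sep}
y(X)\text{ contains $k+1$ points at mutual distances at least }r^\beta\ell .
\end{equation}
Start with all the chosen points. If \eqref{eq:sep} fails, then $k$ balls of radius $r^\beta\ell$ cover $y(X)$. Pass to a subset containing at least a fraction $1/k$ of $X$, whose slopes have diameter at most $2r^\beta\ell$, and repeat. After $J$ failures we would have a large set with $\ell\lesssim r^{\beta J}$. For small $r$ this contradicts $\ell\gtrsim r$.

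Fix such an $X$, with its $\ell$, $x_*$ and $h\approx\ell r$. Since $r^2\lesssim h\lesssim r$, only $O(\log(1/r))$ values of $h$ occur.

\medskip
\emph{Step 2: each crowded cube contributes to the integral.}
Use the smoothing at this scale $h$. Rotate coordinates so that $H(x_*)$ is diagonal, and let $b_1\ge\dots\ge b_d$ be the semiaxes of $\cE^*(x_*)$. The eigenvalues of $H(x_*)$ are $b_i^2/h$, and the semiaxes of $M=M(x_*)$ are $\kappa h/b_i$. By \eqref{eq:select} and Lemma 1(i),(iv),
\begin{equation}\label{eq:axes}
b_1\approx\ell,\qquad b_d\gtrsim h,\qquad M\supset x_*+B_{c_2r}
\end{equation}
for a constant $0<c_2\le c_1$. We claim that
\begin{equation}\label{eq:mean}
\frac1{|M|}\int_MF_h\gtrsim r^{\alpha-1}.
\end{equation}
If $\ell\ge r^\alpha$, this holds because $\tr H\gtrsim b_1^2/h\approx\ell/r$ on $M$.

Suppose instead that $\ell<r^\alpha$. For $\xi\in B_{C_1}$ define
\[
\psi(\xi)=\phi\big(\nabla w(x_*)+(b_1\xi_1,\dots,b_d\xi_d)\big).
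\]
Let $\Pi$ be its Taylor polynomial of degree $k$ at $0$. Write $\|\cdot\|$ for the largest modulus of a coefficient of a polynomial, and put $A=\|\Pi\|$. We use repeatedly that all norms on polynomials of degree at most $k$ are equivalent.

The point $\nabla w(x_*)$ is within $O(r^\alpha)$ of a fixed compact part of $N$, so $|\nabla\phi|\gtrsim1$ there. Thus $A\gtrsim b_d\gtrsim h\approx\ell r$. Taylor's theorem and \eqref{eq:param} give
\begin{equation}\label{eq:taylor}
\|\psi-\Pi\|_{C^1(B_{C_1})}\lesssim\ell^{k+1}\lesssim A\theta,\qquad\text{where }\ \theta=r^{k\alpha-1}=o(r^{k\beta}).
\end{equation}
In particular $|\psi|+h\lesssim A$ on $B_{C_1}$. By \eqref{eq:select} and Lemma 1(i), the $k+1$ slopes in \eqref{eq:sep} correspond to zeros $\xi^0,\dots,\xi^k\in B_{C_1}$ of $\psi$. At these points $|\Pi|\lesssim A\theta$.

For a function $f$ set
\[
\Gamma f=\frac{b_2}{b_1}|\partial_1f|+\sum_{i\ge2}|\partial_if| .
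\]
We show that
\begin{equation}\label{eq:gamma}
\int_{B_{\kappa/2}}\Gamma\psi\,d\xi\gtrsim Ar^{k\beta}.
\end{equation}
By \eqref{eq:taylor}, it is enough to prove this for $\Pi$. Let $c_0>0$ be a small constant.

If $b_2\ge c_0r^\beta b_1$, we use $A\lesssim|\Pi(\xi^0)|+\sum_i\|\partial_i\Pi\|$. It gives $\sum_i\|\partial_i\Pi\|\gtrsim A$, and so $\int\Gamma\Pi\gtrsim r^\beta A\ge r^{k\beta}A$.

If $b_2<c_0r^\beta b_1$, we use \eqref{eq:sep}, which gives
\[
r^\beta\ell\le b_1|\xi^i_1-\xi^j_1|+2C_1b_2\qquad(i\ne j).
\]
For $c_0$ small enough, $|\xi_1^i-\xi_1^j|\gtrsim r^\beta$. Put $A'=\sum_{i\ge2}\|\partial_i\Pi\|$ and $\Pi_1(s)=\Pi(s,0,\dots,0)$. Then $A\lesssim\|\Pi_1\|+A'$, and $|\Pi_1(\xi_1^j)|\lesssim A\theta+A'$ for each $j$. Lagrange interpolation at these $k+1$ nodes yields
\[
A\lesssim r^{-k\beta}(A\theta+A').
\]
Since $\theta=o(r^{k\beta})$, we obtain $\int\Gamma\Pi\gtrsim A'\gtrsim Ar^{k\beta}$. This proves \eqref{eq:gamma}.

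To return to $M$, write its points and their smoothed slopes as
\[
x=x_*+(h\zeta_i/b_i)_i,\qquad \nabla w(x)=\nabla w(x_*)+(b_i\xi_i)_i,\qquad\zeta\in B_\kappa .
\]
By Lemma 1(ii), the map $\zeta\mapsto\xi$ has derivative within $1/2$ of the identity in operator norm. It fixes $0$. So it is bi-Lipschitz, and its image contains $B_{\kappa/2}$ and lies in $B_{C_1}$. For $a=\nabla\phi(\nabla w(x))$ we have $b_ia_i=\partial_i\psi(\xi)$. By monotonicity of $q$,
\begin{align*}
4q(H(x),a)\ge q(H(x_*),a)&=h^{-2}\sum_i(b_ia_i)^2\sum_{j\ne i}b_j^2\\
&\ge h^{-2}\Big(b_2^2(\partial_1\psi)^2+b_1^2\sum_{i\ge2}(\partial_i\psi)^2\Big)\gtrsim\frac{(\Gamma\psi)^2}{r^2}.
\end{align*}
Hence $F_h(x)\gtrsim\Gamma\psi(\xi)/(Ar)$. Averaging and using \eqref{eq:gamma} gives the lower bound $r^{k\beta-1}\ge r^{\alpha-1}$. This proves \eqref{eq:mean}.

\medskip
\emph{Step 3: summation.}
Fix $r$ and $h$, and consider the ellipsoids $M$ of the crowded cubes with these parameters. They lie in a fixed ball by Lemma 1(iv). If two of them meet, Lemma 1(ii) shows that the Hessians at their centers are comparable within a factor $3$. Each then lies in a fixed concentric dilate of the other. For a maximal disjoint subfamily $(M_i)$, estimate \eqref{eq:mean} and Lemma 2 give
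\[
\Big|\bigcup M\Big|\lesssim\sum_i|M_i|\lesssim r^{1-\alpha}\sum_i\int_{M_i}F_h\lesssim r^{1-\alpha}\log(1/r).
\]
By \eqref{eq:axes}, this union occupies volume $\gtrsim r^d$ in each of the cubes concerned. There are therefore $\lesssim r^{1-\alpha-d}\log(1/r)$ of them. Summing over $h$ proves \eqref{eq:crowded}.
\end{proof}

\noindent\textbf{Remark (Why No Upper Bound Is Needed).} Along a tear, $\partial u$ fills the gaps of the target, so the Monge--Amp\`ere measure of $u$ has a singular part. The usual covering lemmas for sections of $u$ are then unavailable. Lemma 1(ii) replaces them and needs no hypothesis on that measure. It compares ellipsoids only at a common scale $h$, which costs one logarithm.

\subsection{The Independent Coupling}

Now let $p_0=\gamma$ be the standard Gaussian. Let the target be any probability measure $\nu$ with compact support $S$, and take $x_0,x_1$ independent. The field \eqref{eq:v} is
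\[
v_t(x)=\frac{m_t(x)-x}{1-t},\qquad m_t(x)=\E[x_1\mid x_t=x].
\]
It is smooth with linear growth for $t<1$, so its flow $\Phi_t$ is a diffeomorphism sending $\gamma$ to the law of $x_t$.

\medskip
\noindent\textbf{Theorem 3 (Singular Set of Flow Matching).}
\emph{The limit $\rho(z)=\lim_{t\to1}\dist(\Phi_t(z),S)$ exists for every $z$. For $\varepsilon>0$ let $\Sigma_\varepsilon=\{\rho\ge\varepsilon\}$.}
\begin{itemize}
\item[(a)] \emph{$\Sigma_\varepsilon$ is closed and has local Minkowski dimension at most $d-1$.}
\item[(b)] \emph{$\R^d\setminus\Sigma_\varepsilon$ is homotopy equivalent to $\{x:\dist(x,S)<\varepsilon\}$.}
\item[(c)] \emph{Suppose $S$ is a smooth submanifold without boundary, not necessarily connected, and $\nu$ has a smooth positive density on it. Then $\Sigma:=\{\rho>0\}$ equals $\Sigma_\varepsilon$ for small $\varepsilon$. The map $T=\lim_{t\to1}\Phi_t$ exists and is smooth on $\R^d\setminus\Sigma$. There is a diffeomorphism from this set onto the normal bundle of $S$ that turns $T$ into the bundle projection.}
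\end{itemize}

\begin{proof}
The matrix $Dm_t$ is a nonnegative multiple of a conditional covariance, so $m_t$ is a monotone map. Since $\frac d{dt}\frac{\Phi_t}{1-t}=\frac{m_t(\Phi_t)}{(1-t)^2}$, we obtain
\begin{equation}\label{eq:expand}
|\Phi_t(z)-\Phi_t(z')|\ge(1-t)|z-z'| .
\end{equation}
Put $\sigma=(1-t)/t$ and $X_\sigma=\Phi_t/t$. Then $X_\sigma$ sends $\gamma$ to $\nu*\mathcal N(0,\sigma^2I)$, its inverse is $1/\sigma$-Lipschitz, and
\begin{equation}\label{eq:grad}
\sigma\frac{dX_\sigma}{d\sigma}=\nabla U_\sigma(X_\sigma),\qquad U_\sigma(x)=-\sigma^2\log\int e^{-|x-y|^2/2\sigma^2}\,d\nu(y).
\end{equation}
By monotonicity of $L^p(\nu)$ norms, $U_\sigma$ decreases to $\frac12\dist(\cdot,S)^2$ as $\sigma\downarrow0$. The convergence is locally uniform by Dini's theorem. By \eqref{eq:grad}, $U_\sigma(X_\sigma(z))$ also decreases as $\sigma\downarrow0$. Hence the trajectory stays bounded, $\rho(z)$ exists, and $\frac12\rho(z)^2=\inf_\sigma U_\sigma(X_\sigma(z))$. So $\Sigma_\varepsilon$ is the decreasing intersection of the closed sets
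\[
G_\sigma=\{z:U_\sigma(X_\sigma(z))\ge\varepsilon^2/2\}.
\]

(a) It suffices to show, for small $\delta$ and with constants depending on $d,\nu,\varepsilon$, that
\begin{equation}\label{eq:tube}
\gamma(G_\sigma+B_\delta)\le C\delta\log^{(d-1)/2}(1/\delta)\qquad\text{whenever }\ \sigma\le c/\sqrt{\log(1/\delta)} .
\end{equation}
We may take $\sigma$ equal to its upper bound. Let $O\supset S$ be the interior of a finite union of closed cubes contained in $\{\dist(\cdot,S)<\varepsilon\}$. For small $\sigma$ we have $G_\sigma\subset G:=X_\sigma^{-1}(\R^d\setminus O)$. A Gaussian tail bound gives $\gamma(G)\le Ce^{-c'/\sigma^2}$, which is at most $C\delta^{d+2}$ for a suitable $c$.

The points with $|z|^2>3\log(1/\delta)$ have Gaussian measure $O(\delta)$. For any other $z$ we have $\gamma(z+B_\delta)\gtrsim\delta^{d+3/2}$, so this ball is not contained in $G$. If it meets $G$, it must therefore meet $\partial G=X_\sigma^{-1}(\partial O)$. Now $\partial O$ is covered by $C(\sigma\delta)^{1-d}$ balls of radius $\sigma\delta$, so $\partial G$ is covered by as many balls of radius $\delta$. Thus $|\partial G+B_\delta|\le C\delta\sigma^{1-d}$, which proves \eqref{eq:tube}.

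(b) The open sets $V_\sigma=\{U_\sigma<\varepsilon^2/2\}$ increase to $\{\dist(\cdot,S)<\varepsilon\}$. The open sets $W_\sigma=X_\sigma^{-1}(V_\sigma)$ increase to $\R^d\setminus\Sigma_\varepsilon$. For $\sigma'<\sigma$, the inclusion $W_\sigma\subset W_{\sigma'}$ corresponds to the map $X_{\sigma'}X_\sigma^{-1}:V_\sigma\to V_{\sigma'}$. This map is homotopic to the inclusion through $X_sX_\sigma^{-1}$, $s\in[\sigma',\sigma]$. An increasing sequence of open subsets of $\R^d$ has union homotopy equivalent to its mapping telescope, and homotopic bonding maps give equivalent telescopes. This proves (b).

(c) Let $\pr$ be the nearest-point projection on a small tubular neighborhood of $S$. Near a component of dimension $j$, Laplace's method with parameters gives
\[
\int e^{-|x-y|^2/2\sigma^2}d\nu(y)=\sigma^je^{-\dist(x,S)^2/2\sigma^2}a(x,\sigma),
\]
with $a$ positive and smooth up to $\sigma=0$. Hence $\nabla U_\sigma=x-\pr(x)-\sigma^2g$, where $g=\nabla_x\log a$. Write $X_\sigma=y+\sigma\omega$, with $y=\pr(X_\sigma)$ and $\omega$ normal to $S$ at $y$. Since $D\pr(x)(x-\pr(x))=0$, equation \eqref{eq:grad} becomes
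\[
\frac{dy}{d\sigma}=-\sigma\,(D\pr)\,g,\qquad\frac{d\omega}{d\sigma}=-(I-D\pr)\,g .
\]
For small $\varepsilon$, this system on the normal bundle is smooth and bounded on the region $0\le\sigma\le1$, $\sigma|\omega|<\varepsilon$. If $\rho(z)<\varepsilon$, the trajectory eventually stays in that region. So $(y,\omega)$ extends to $\sigma=0$, and $\rho(z)=0$. Conversely, each initial value at $\sigma=0$ gives a unique solution for small $\sigma$, and hence a unique $z$. Smooth dependence on initial values shows that $z\mapsto(y,\omega)|_{\sigma=0}$ is the required diffeomorphism.
\end{proof}

\subsection{Consequences for Learned Velocity Fields}

\noindent\textbf{Corollary 1 (Mode Averaging).}
\emph{Fix $\nu$ and $\varepsilon$ as in Theorem 3. There are $c,C,\delta_0>0$ with the following property. Let $\hat x_s$ solve $\frac{d}{ds}\hat x_s=\hat v_s(\hat x_s)$ with $\hat x_0\sim\gamma$. Suppose that $0<\delta\le\delta_0$ and $0<t<1$ satisfy}
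\[
\int_0^t\frac{\sup_x|\hat v_s(x)-v_s(x)|}{1-s}\,ds\le\delta,\qquad\frac{1-t}t\le\frac c{\sqrt{\log(1/\delta)}} .
\]
\emph{Then}
\[
\mathbb P\big(\dist(\hat x_t/t,S)\ge\varepsilon\big)\le C\delta\log^{(d-1)/2}(1/\delta).
\]

\begin{proof}
Put $z_s=\Phi_s^{-1}(\hat x_s)$. Then $D\Phi_s(z_s)\dot z_s=(\hat v_s-v_s)(\hat x_s)$, so \eqref{eq:expand} gives $|z_t-\hat x_0|\le\delta$. If $\hat x_t/t=X_\sigma(z_t)$ is at distance at least $\varepsilon$ from $S$, then $z_t\in G_\sigma$, because $U_\sigma\ge\frac12\dist(\cdot,S)^2$. Apply \eqref{eq:tube}.
\end{proof}

No Lipschitz constant of $v$ or $\hat v$ appears. By comparison, Gr\"onwall estimates \cite{albergo,benton} involve the exponential of an integrated Lipschitz constant, and for a two-point target that constant grows like $(1-t)^{-3}$ for the exact field. Corollary 1 does require a uniform error bound, which is stronger than a small training loss.

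\section{Sharpness and Examples}

\textbf{Several modes:} Let $\Omega=\R^d$ and let $\Lambda$ be disconnected. On $\R^d\setminus\Sigma$ the map $T$ is continuous and reaches every component of $\Lambda$, so $\R^d\setminus\Sigma$ is disconnected. Take two congruent balls in different components. Every segment joining corresponding points meets $\Sigma$, so a projection of $\Sigma$ contains a $(d-1)$-dimensional disk. Thus in Theorem 1 \emph{the dimension is exactly $d-1$ for every such target}. By Theorem 3(b), the same argument applies to $\Sigma_\varepsilon$ whenever the $\varepsilon$-neighborhood of $S$ is disconnected. It also shows that \eqref{eq:tube} is optimal up to the logarithm.

\textbf{A degenerate potential:} For $u(x)=x_1^2$ and $N=\{y_2=0\}$, the set $Z$ is all of $\R^d$. The determinant bound in Theorem 2 cannot be dropped.

\textbf{A connected manifold:} For the uniform measure on the unit sphere and the independent coupling, symmetry and Theorem 3 give $\Sigma=\{0\}$ and $T(z)=z/|z|$. A connected target can still force a tear, of lower dimension.

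\section{Discussion}

\subsection{Related Work on Optimal Transport}

Caffarelli \cite{caff92} proved regularity of the Brenier map for convex targets and showed that it can fail otherwise. Partial regularity was established by Figalli in the plane \cite{figalli2d} and by Figalli and Kim in all dimensions \cite{figallikim}. De Philippis and Figalli \cite{dpf} extended it to general costs, and Goldman and Otto \cite{goldmanotto} gave a variational proof. These theorems allow rougher target domains than ours, and in general dimension their conclusion is that the singular set is closed and null. Our use of the set where $\partial u(x)\subset\Lambda$ follows \cite{figalli2d,figallikim}.

Finer structure is known in special situations, including the plane \cite{yu,figalli2d} and targets made of convex pieces \cite{km,chenliu}. We know of no earlier bound below $d$ on the dimension of the singular set for general smooth targets in arbitrary dimension.

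The closest relatives of Theorem 2 are Mooney's theorem (M), which treats a different exceptional set under the same inequality, and the work of Kovalev and Onninen \cite{ko} on images of lines under monotone quasiconformal maps. Several of our tools are borrowed. Lemma 1(ii) is the self-concordance of the logarithmic Laplace transform, as used by Bubeck and Eldan \cite{be}. The ellipsoids $M(x)$ play the role of Macbeath regions in cap coverings \cite{elr}. The divergence-free matrix $P$ is the classical Newton tensor, and deducing dimension bounds from flatness across scales is a standard idea \cite{mv}. The new steps are the weighted estimate of Lemma 2 and its use against crowded cubes.

\subsection{Related Work on Flow Matching and the Manifold Hypothesis}

With a Gaussian prior and the independent coupling, $T$ is the heat flow map of Kim and Milman \cite{kimmilman}. Its Lipschitz theory \cite{ms,steph} concerns targets regular enough that no tear occurs, and the covariance identity behind \eqref{eq:expand} is standard there. Wan, Wang, Mishne and Wang \cite{wan} study convergence of trajectories under geometric assumptions on the data. Chewi, Eichinger and Pooladian \cite{cep} prove that the map exists for every target with a finite second moment.

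Theorem 3 describes the exceptional set that almost-everywhere statements leave out. The reading of $U_\sigma$ as a smoothed squared distance appears in \cite{py}, and part (b) is in the spirit of Lieutier's theorem on the medial axis \cite{lieutier}. Under the manifold hypothesis, part (c) makes the topological intuition of \cite{sha} exact: the flow removes a closed set of dimension at most $d-1$ from noise space and identifies the rest with a vector bundle over the data manifold.

\section{Conclusion}

For optimal transport onto a piecewise smooth domain, and for flow matching onto a smooth compact manifold, the transport map is regular outside a closed set of dimension at most $d-1$. Disconnected targets attain this bound.

\subsection{Future Directions}

\textbf{Finite area:} We do not prove that the singular set is rectifiable or has finite $\mathcal H^{d-1}$-measure. Our counting argument loses an arbitrarily small power of the scale.

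\textbf{Rough targets and general costs:} We do not know whether the term $1/k$ is necessary for $C^{k+1}$ boundaries. For general costs, including squared Riemannian distances, singularities can arise without any boundary, and Theorem 1 does not address them.

\textbf{High dimensions:} All our constants depend on $d$. Replacing this by dependence on an intrinsic dimension of the target would make Corollary 1 informative at the scale of current generative models.

\end{document}
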